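# What Multiagent Q-Learning for Traffic Control Converges To

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic signals trained by Q-learning often see each queue only as low, medium or high. Sen and Bhatnagar [1] study whether such learners converge. We ask which signal plan they arrive at. For networks of long lanes near capacity, we show that the values learned at each junction are, to leading order, the voltages of a resistor network on its queue levels. Under uniform exploration this gives an explicit priority rule, in which the neighbours' costs play no part. We then prove that the learned plan can be nearly the worst one available. There is a two-lane junction at which a fixed-time plan keeps the main road almost empty, while the learned plan keeps it almost full and gains almost nothing on the side street. This holds for every stationary exploration policy, for every discount factor close enough to one, and for three levels as well as for arbitrarily many.

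## 1 Introduction

A traffic signal cannot afford a table entry for every vector of queue lengths. In the scheme of [1], each junction reduces its queues to three levels. It then runs Q-learning on these levels, with the average occupancy of its neighbourhood as the cost. The analysis there concerns convergence to a fixed point. It does not describe the plan that this fixed point encodes.

Under a fixed exploration policy, Q-learning with aggregated states solves an averaged Markov decision process (MDP) [2]. Its loss can be bounded in terms of the variation of the optimal value function within a cell [3], and on-policy weighting improves the bound [4]. Fine quantization gives near-optimal policies [5]. The same holds for diffusions [6, 7], where the bounds of [6] need cells that are small compared with the sampling interval. These results do not determine the plan when a level contains many vehicles.

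It is also known that aggregation can mislead the learner [2, 8]. The closest work is that of Satpathy [9]. He constructs small decision problems in which coarse Q-learning loses to the best policy that uses the same categories, and one in which patience lowers its reward.

We go further in two directions. We compute the learned action values for a class of networks with arbitrary turning probabilities. We also show that the loss can be essentially the largest possible, using only Markov queues, equally spaced thresholds and the occupancy cost. This failure is uniform over exploration policies and over the number of levels, so on-policy weighting does not repair it.

The rest of the paper has three parts.

- Section 2 sets up the model and states the worst-plan theorem for a single junction.
- Section 3 states the resistor formula for a general network and derives the priority rule.
- Section 4 connects the fixed points with the stochastic iteration, and Section 5 proves both theorems.

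## 2 Modelling and the Learned Plan

### 2.1 Modelling the queues

There are $d$ lanes, and junction $j$ controls a set $L_j$ of them. Lane $i$ holds $x_i\in\{0,\dots,N_i-1\}$ vehicles, where $N_i=K_in$. The positive integers $K_i$ are fixed and $n$ is large. We write $X$ for the set of all vectors $x$.

At each step junction $j$ picks an action $a_j$ from a finite set, and then at most one event occurs.

- A vehicle arrives at lane $i$ from outside with probability $r_i$.
- A nonempty lane $i\in L_j$ discharges a vehicle with probability $\mu_i(1+u_i(a_j)/n)$. The vehicle heads for lane $k$ with probability $\alpha_{ik}$ and leaves the network with probability $\alpha_{i0}$.

A vehicle that finds a lane full bypasses it and is routed as if discharged from it. We make two assumptions.

**(A1)** Every lane lies on a route from outside to outside, $\alpha_{ik}=0$ for lanes of the same junction, and $\sum_i(r_i+\mu_i)<1$.

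**(A2)** The network runs at capacity: $\mu_i=r_i+\sum_k\mu_k\alpha_{ki}>0$.

This is a heavy-traffic version of the model in [1], with two main simplifications. The round-robin phases are averaged into discharge rates. An action adjusts the green split by order $1/n$, which is the scale that changes occupancies by order one.

The *level* $q_i\in\{0,\dots,m-1\}$ of lane $i$ is the number of its thresholds $D_{i,1}<\dots<D_{i,m-1}$ that $x_i$ has reached. In [1], $m=3$. Junction $j$ observes $s_j=(q_i)_{i\in L_j}$. After each step it pays

$$c_j=\frac1{|\mathcal N_j|}\sum_{k\in\mathcal N_j}\sum_{i\in L_k}q_i,$$

where the neighbourhood $\mathcal N_j$ contains $j$.

### 2.2 Q-learning algorithm

Junction $j$ updates the entry it has just used:

$$Q_j(s_j,a_j)\leftarrow Q_j(s_j,a_j)+\gamma(t)\Big(c_j+\beta\min_bQ_j(s_j',b)-Q_j(s_j,a_j)\Big).\tag{1}$$

Here $s_j'$ is the next observation and $0\le\beta<1$.

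A *plan* $\pi$ specifies probabilities $\pi_j(a\mid s_j)$, which the junctions use independently. It is *exploring* if all of them are positive. Each plan has a unique stationary law $\nu$ on $X$ (Section 5.1), and $E$ denotes stationary expectation. For an exploring plan, let $Q^\pi$ be the unique solution of

$$Q_j(s,a)=(F^\pi Q)_j(s,a):=E\Big[c_j+\beta\min_bQ_j(s_j',b)\,\Big|\,s_j=s,\ a_j=a\Big].\tag{2}$$

The map $F^\pi$ is the sup-norm contraction considered in [1]. Its transition probabilities depend on the plan in use, because the plan determines where the queues lie within their levels. We keep this dependence explicit.

A plan is *greedy* for a table if it uses only minimizing actions, with ties broken in any way. An *$\epsilon$-greedy* plan follows a greedy plan with probability $1-\epsilon$ and otherwise acts uniformly at random.

### 2.3 Example: a main road and a side street

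Consider one junction with two lanes, from which all discharged vehicles leave the network. Lane 1 is a side street with $N_1=n$. Lane 2 is a main road with $N_2=Kn$. Action $a=+1$ favours the side street and $a=-1$ favours the main road. Given $\delta$, $R$ and $K$, set

$$r_1=\mu_1=\frac R{8K^2},\qquad r_2=\mu_2=\frac18,\qquad\theta_1=K^{-1/4},\qquad\theta_2=\frac1\delta.$$

The discharge probabilities are $\mu_1(1+a\theta_1/N_1)$ and $\mu_2(1-a\theta_2/N_2)$. Each lane is cut into $m$ equal levels. Write $z_i=E[x_i]/N_i$ for the long-run occupancy of lane $i$.

**Theorem 1.** *For every $0<\delta<1/27$ there are $R$, $K$ and $n_0$ such that the following holds for all $n\ge n_0$, all divisors $m\ge3$ of $n$, and all exploring plans $\pi$.*

*(a) Every plan has $|z_1-\frac12|\le\delta$. The fixed-time plan $a=-1$ has $z_2\le\delta$.*

*(b) If $1-\beta\le1/(16K^3mn)$, then every $\epsilon$-greedy plan for $Q^\pi$ with $0\le\epsilon\le\frac12$ has*

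$$z_2\ge1-27\delta.$$

*For $m=3$, the only greedy action is $+1$ whenever the side street is medium or high.*

*(c) If $\beta=0$, then every greedy plan for $Q^\pi$ has $z_2\le1/m+\delta$.*

With three levels, the mean cost of any plan lies between $1-O(\delta)$ and $3+O(\delta)$. The fixed-time plan attains the lower end, and the far-sighted learner attains the upper end. By (c), a learner that ignores the future does much better.

Since $\pi$ is arbitrary, (b) covers every on-policy fixed point, meaning every $\pi$ that is $\epsilon$-greedy for its own $Q^\pi$. Unequal thresholds are not essential. If side-street traffic moves in platoons of $K$ vehicles, the same chain describes two lanes with identical thresholds. The proof needs very large $R$ and $K$, and we make no claim that these values are realistic.

The cause of the failure is recrossing. A queue needs order $n^2$ steps to traverse one of three levels, yet it crosses a threshold once every order $n$ steps on average. Equation (2) treats each crossing as a full move between levels. The learner thus underestimates how long a change in a queue lasts, and it does so most on the longest lane. Recrossing is a familiar source of error in Markov state models [10].

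## 3 General Stochastic Model

### 3.1 The resistor network

Take any network satisfying (A1) and (A2). Fix $m$ and fractions $0<y_{i,1}<\dots<y_{i,m-1}<1$, and let $D_{i,l}=\lceil y_{i,l}N_i\rceil$. Fix a junction $j$ and an exploring plan. Write $\nu(s)=\nu(s_j=s)$. Let $\bar c(s)$ be the conditional mean of $c_j$, evaluated at the current state, given $s_j=s$. Let $\bar c$ be its overall mean.

For $i\in L_j$, let $s_i$ denote the level of lane $i$ in $s$. If $s_i\ge1$, join $s$ to $s-e_i$ by the conductance

$$G_i(s)=\mu_i\,\nu\big(s_j=s,\ x_i=D_{i,s_i}\big).$$

Inject the current $\nu(s)(\bar c(s)-\bar c)$ at each node $s$. The voltages $U$, normalized by $EU=0$, and the currents $I_i$ are determined by

$$I_i(s)=G_i(s)\big(U(s)-U(s-e_i)\big),\qquad\sum_{i\in L_j}\big(I_i(s)-I_i(s+e_i)\big)=\nu(s)\big(\bar c(s)-\bar c\big).\tag{3}$$

Missing edges carry no current.

**Theorem 2.** *Let $V(s)=\min_aQ_j^\pi(s,a)$ and $\kappa=n^{-1/2}+n(1-\beta)$. For all sufficiently small $\kappa$, and uniformly over exploring plans, $U=O(n)$, $V-EV=U+O(n\kappa)$, and*

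$$n\big(Q^\pi_j(s,a)-Q^\pi_j(s,a')\big)=-\sum_{i\in L_j}\big(u_i(a)-u_i(a')\big)\frac{I_i(s)}{\nu(s)}+O(\kappa).\tag{4}$$

System (3) contains neither a minimum nor a discount factor. To leading order, Q-learning evaluates its exploration plan on a reversible chain and makes one greedy improvement. All horizons much longer than $n$ give the same leading term.

### 3.2 The priority rule

**Corollary 3.** *If no junction's exploration depends on its observations, then*

$$\frac{I_i(s)}{\nu(s)}=\frac{\psi_i(s_i)}{|\mathcal N_j|},\qquad\psi_i(l)=\frac{\operatorname{Cov}(\mathbf 1\{q_i\ge l\},q_i)}{\nu(q_i=l)}.$$

*Hence every greedy action maximizes $\sum_{i\in L_j}u_i(a)\psi_i(s_i)$ up to $O(\kappa)$. If there are three equal levels and each $u_i$ has mean zero under exploration, then $\psi_i=(0,1,1)$.*

*Proof.* By Lemma 6 below, the lanes are independent under $\nu$. So $\bar c(s)-\bar c=|\mathcal N_j|^{-1}\sum_{i\in L_j}(s_i-Eq_i)$.

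The covariances at $l$ and $l+1$ differ by $\nu(q_i=l)(l-Eq_i)$, so the proposed currents satisfy the second equation in (3). Also $I_i(s)/G_i(s)$ depends only on $s_i$, so the first equation holds with an additive $U$. In the last case $\nu$ is uniform, and both nonzero covariances equal $1/3$. ∎

For instance, let lane $i$ have green share $f_i$. Let action $a\in L_j$ give extra green to lane $a$, taken equally from the other lanes, so that $u_i(a)=(\mathbf 1\{a=i\}-1/|L_j|)/f_i$. With three equal levels, uniform exploration and small $\kappa$, the learned rule is:

> Among the lanes that are not low, favour one with the smallest green share.

The rule does not distinguish medium from high. It makes no use of lane lengths, turning probabilities or the neighbours' costs.

## 4 Stochastic Approximation Setting

Assume that the step sizes $\gamma(t)\in(0,1]$ are nonincreasing, with $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^2<\infty$. Fix times $t_k$ such that $\sum_{t_k\le t<t_{k+1}}\gamma(t)\to\infty$. The next statement is a standard use of the ODE method [11], with exploration phases as in [12].

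**Proposition 4.** *Under a fixed exploring plan $\pi$, iteration (1) converges to $Q^\pi$ almost surely. Suppose instead that at time $t_k$ a plan $\pi_k$ is chosen from a finite set of exploring plans, depending on the past, and is used until $t_{k+1}$. Then $Q_{t_{k+1}}-Q^{\pi_k}\to0$ almost surely.*

*Proof.* Each update is a convex combination, so the iterates stay bounded. Under $\pi$, the stationary mean of the update direction is $h^\pi(Q)=\Lambda^\pi(F^\pi Q-Q)$. Here $\Lambda^\pi$ is the positive diagonal matrix of visit frequencies.

The Poisson equation of the finite chain on $X$ has a solution $\chi^\pi(Q,x)$ that is Lipschitz in $Q$. With it, the update direction equals

$$h^\pi(Q_t)+M_{t+1}+\chi^\pi(Q_t,X_t)-\chi^\pi(Q_t,X_{t+1}),$$

where $M$ is a bounded martingale difference sequence. The series $\sum\gamma(t)M_{t+1}$ converges almost surely. On any interval that starts at $t$ and lies within one phase, summation by parts bounds the weighted sum of the $\chi$ terms by $C(\gamma(t)+\sum_{v\ge t}\gamma(v)^2)$.

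By Gronwall's inequality, the iterates track $\dot Q=h^\pi(Q)$ with vanishing error on stretches of any fixed ODE length $T$ within a phase. Along this ODE, $\|Q-Q^\pi\|_\infty$ decays at rate at least $1-\beta$ times the smallest visit frequency. Letting $T\to\infty$ proves both claims. ∎

**Corollary 5.** *In the setting of Theorem 1(b), run (1) with $\epsilon$-greedy exploration, $0<\epsilon\le\frac12$, and recompute a deterministic greedy plan at the times $t_k$. From any initial table, almost surely all but finitely many of the plans used have $z_2\ge1-27\delta$.*

*Proof.* There are finitely many possible $\pi_k$, so the nonzero action gaps of the tables $Q^{\pi_k}$ are bounded away from zero. By Proposition 4, $\pi_{k+1}$ is therefore $\epsilon$-greedy for $Q^{\pi_k}$ for all large $k$. ∎

If the greedy plan is recomputed at every step, Theorem 1 describes the fixed points. We do not analyse the trajectories in that case.

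## 5 Proofs

### 5.1 The stationary law

Let $P$ be the transition matrix under a plan, and let $P_0$ be the matrix with all $u_i=0$. Write $\langle\cdot\rangle$ for the uniform average over $X$, and put $\rho=|X|\nu$.

Any two states $x$ and $x+e_i$ are joined, in each direction, by a path of at most $d$ transitions. To see this, lead one extra vehicle along a simple route into or out of lane $i$, bypassing full lanes. Each transition lies on boundedly many such paths. In particular the chain is irreducible.

The first lemma is the classical product form for this overflow rule [13].

**Lemma 6.** *If each lane $i$ discharges with a constant probability $\mu_ih_i$, then $\nu(x)\propto\prod_ih_i^{-x_i}$. In particular $P_0$ is doubly stochastic.*

*Proof.* Put $\mu_0=\sum r_i$, $\alpha_{0i}=r_i/\mu_0$, $h_0=1$ and $e_0=0$. By (A2), $\mu$ is invariant for the routing chain $\alpha$ on $\{0,\dots,d\}$.

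Fix a configuration $y$ of the vehicles that do not move, and let $B$ be its set of full lanes. Let $\alpha^B$ be the routing chain watched outside $B$. The restriction of $\mu$ is invariant for $\alpha^B$. For $i,k\notin B$, the flow from $y+e_i$ to $y+e_k$ under the proposed law is $\nu(y)\mu_i\alpha^B_{ik}$. These flows balance at each $y+e_i$. Summing over $y$ proves stationarity. ∎

**Lemma 7.** *For large $n$ and every plan, $1/C\le\rho\le C$, where $C$ depends only on the network. In the example of Section 2.3, $C$ depends only on $\delta$ and $R$. Moreover,*

$$\Big\langle\sum_{y}P_0(x,y)\big(\rho(x)-\rho(y)\big)^2\Big\rangle\le4\Big\langle\rho(x)^2\sum_{y}\frac{(P-P_0)(x,y)^2}{P_0(x,y)}\Big\rangle,\tag{5}$$

*where the sums run over possible transitions with $y\ne x$.*

*Proof.* By double stochasticity, the left side of (5) equals $2\langle\sum_y\rho(x)P_0(x,y)(\rho(x)-\rho(y))\rangle$. By stationarity, this expression vanishes when $P_0$ is replaced by $P$. Subtracting and applying Cauchy–Schwarz gives (5).

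For the pointwise bounds we use level sets, in the manner of [14]. Let $A=\{\rho\ge t\}$ have volume fraction $v\in(0,1)$. Let $b_i$ count the pairs $\{x,x+e_i\}$ that $A$ separates, and put $\mathrm{Per}_i=N_ib_i/|X|$. Choose $i$ with the largest $\mathrm{Per}_i$. The relative isoperimetric inequality in the unit cube, applied to $A$ as a union of boxes, gives

$$\mathrm{Per}_i\ge c_d\,\iota(v),\qquad\iota(v)=\min(v,1-v)^{1-1/d}.$$

The stationary flows into and out of $A$ are equal, and so are the two sums of $P_0$ across the cut. Hence

$$\sum_{y\notin A,\,x\in A}(t-\rho(y))P(y,x)\le t\sum_{\text{cut}}|P-P_0|,\tag{6}$$

where the last sum covers both directions. We claim that

$$\text{at least }c\,b_i\text{ states outside }A\text{ have }\rho\ge t(1-C_0/N_i).\tag{7}$$

In a general network, the positive off-diagonal entries of $P_0$ are bounded below, and $|P-P_0|\le CP_0/n$ on them. By (6) and Markov's inequality, half of the $P_0$-weight of the entering transitions starts from states with $\rho\ge t(1-C/n)$. By the paths above, there are at least $c\,b_i$ entering transitions. This gives (7).

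In the example, put $\tau=1/(8N_2^2)$, $\sigma_1=R$ and $\sigma_2=1$, so that $\mu_k=\tau\sigma_kN_k^2$. The right side of (6) is at most $t\tau|X|(R+\theta_2)\mathrm{Per}_i$. The left side is at least $\frac12\tau N_i|X|\mathrm{Per}_i$ times the average of $t-\rho(y)$ over the $b_i$ pairs. So (7) holds with $c=1/4$ and $C_0=4(R+\theta_2)$.

Now start from $t=\max\rho$ and apply (7) repeatedly until $v=1$. A step in direction $i$ lowers $\log t$ by at most $2C_0/N_i$. It raises $v$ by at least $c_0\iota(v)/N_i$, where we may take $c_0\le1$.

Each step adds a state. So at most $2\prod K_k+2$ steps start with $\min(v,1-v)\le n^{-d}$, and for large $n$ these steps lower $\log t$ by at most $1$ in total.

In any other step $c_0\iota(v)/N_i\le\min(v,1-v)$, so $\int_0^vdr/\iota(r)$ grows by at least $c_0/(2N_i)$. The full integral is at most $2d$. Therefore $\log(\max\rho/\min\rho)\le1+8dC_0/c_0$. Since $\langle\rho\rangle=1$, the bounds follow. ∎

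### 5.2 Proof of Theorem 2

Lemma 7 gives $\nu(s)\asymp1$ and $G_i(s)\asymp1/n$. Together with the paths of Section 5.1, it also gives

$$\big\langle(\rho(x)-\rho(x-e_i))^2\,\mathbf 1\{x_i\ge1\}\big\rangle\le C/n^2.\tag{8}$$

**Observed transitions.** A level can change only when its lane is within one vehicle of a threshold. This has probability $O(1/n)$. The probability that a second lane is at the same time within one vehicle of a threshold, or of an end of its range, is $O(n^{-2})$.

Outside the latter event, (A2) shows that the first lane $i$ gains a vehicle with probability $\mu_i+O(1/n)$. It also loses one with probability $\mu_i+O(1/n)$.

Hence the stationary flow from $s$ to $s-e_i$ is $G_i(s)+O(n^{-2})$. The reverse flow has the same form, with the layer $x_i=D_{i,s_i}$ shifted down by one. By (8) and Cauchy–Schwarz, the masses of the two layers differ by $O(n^{-3/2})$. Both flows are therefore $G_i(s)+O(n^{-3/2})$. Flows between nonadjacent observations are $O(n^{-2})$.

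**Effect of the action.** Given $s_j$, the action $a_j$ is independent of $x$. It changes the discharge probabilities of $L_j$ by $O(1/n)$, and by (A1) these lanes do not feed each other directly. The same estimates give

$$\Pr(s-e_i\mid s,a)-\Pr(s-e_i\mid s,a')=\frac{(u_i(a)-u_i(a'))\,G_i(s)}{n\,\nu(s)}+O(n^{-3}).\tag{9}$$

For every other $s'\ne s$ the difference is $O(n^{-3})$. The expected cost in (2) is $\bar c(s)+O(1/n)$, and it varies with the action by $O(n^{-2})$.

**The Bellman equation.** Let $\mathcal L$ be the Laplacian of the resistor network, so that (3) reads $\mathcal LU(s)=\nu(s)(\bar c(s)-\bar c)$. Put $\omega=\|V-EV\|_\infty$. Taking the minimum over $a$ in (2) and multiplying by $\nu(s)$ gives

$$(1-\beta)\nu(s)V(s)+\beta\mathcal LV(s)=\nu(s)\bar c(s)+O(n^{-1}+\omega n^{-3/2}).$$

Summing over $s$ shows that $(1-\beta)EV=\bar c$, up to the same error. Hence

$$\mathcal L(V-U)=O\big(n^{-1}+\omega n^{-3/2}+(1-\beta)\omega\big).$$

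The graph is fixed and connected, with conductances of order $1/n$. So $\|f\|_\infty\le Cn\|\mathcal Lf\|_\infty$ whenever $Ef=0$. It follows that $U=O(n)$ and $\|V-EV-U\|_\infty\le C(1+\kappa\omega)$.

For small $\kappa$ this forces $\omega=O(n)$, and so $V-EV=U+O(n\kappa)$. Substituting this and (9) into (2) gives (4). ∎

### 5.3 Proof of Theorem 1

The constants in Theorem 2 depend on $m$ and $K$, so we argue directly with energies. The link between temporal-difference learning and Dirichlet forms appears, for reversible chains, in [15]. Our chains need not be reversible. The argument has three stages.

- No plan has much effect on the side street.
- The learned value is close, in energy, to a function of the side-street level that increases away from the ends.
- The greedy plan therefore favours the side street often enough to fill the main road.

We choose $R$, then $K$, then $n_0$. Throughout, $C$ and the constants in $\asymp$ depend only on $\delta$ and $R$. Recall that $\mu_i=\tau\sigma_iN_i^2$, with $\tau=1/(8N_2^2)$, $\sigma_1=R$ and $\sigma_2=1$.

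#### 5.3.1 The side street is almost uniform

Take any plan, and let $\nu_2$ be the law of $x_2$. Balancing the flow between $x_2=k-1$ and $x_2=k$ gives

$$\nu_2(k)-\nu_2(k-1)=\frac{\theta_2}{N_2}E\big[a\,\mathbf 1\{x_2=k\}\big].\tag{10}$$

Thus $\rho_2:=N_2\nu_2\le e^{2\theta_2}$ for large $n$.

Put $\xi^2=\theta_1^2+\theta_2^2/R$. Let $\nabla\rho(x)=n(\rho(x)-\rho(x-e_1))$, taken to be zero at $x_1=0$. The Poincaré inequality in $x_1$ and (5) give

$$\langle(\rho-\rho_2)^2\rangle\le\langle(\nabla\rho)^2\rangle\le2\xi^2\langle\rho^2\rangle\le2\xi^2\big(e^{4\theta_2}+\langle(\rho-\rho_2)^2\rangle\big).\tag{11}$$

We can therefore fix $R$ so that, for all large $K$ and every plan,

$$\langle|\rho-\rho_2|\rangle\le\eta:=\delta/48.\tag{12}$$

So $x_1$ is nearly uniform and nearly independent of $x_2$. This proves the first claim in (a).

For the plan $a=-1$, equation (10) makes $\nu_2$ a truncated geometric law with ratio $(1+\theta_2/N_2)^{-1}$. Its mean is at most $N_2/\theta_2$, which completes (a).

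#### 5.3.2 The energy estimate

Fix $\pi$, and let $\beta$ be as in (b). Rescale the cost to $c(s)=(s_1+s_2)/m$, which does not change the greedy actions. Put $w=n/m$ and

$$L_af(s)=\frac{E[f(s')-f(s)\mid s,a]}{\tau w},\qquad V=\beta\tau w\Big(c+\beta\min_aQ^\pi(\cdot,a)\Big),\qquad\lambda=\frac{1-\beta}{\beta\tau w}\le\frac1K.$$

Then (2) becomes $\lambda V=c+\min_aL_aV$, and the greedy actions are the minimizers of $L_aV$.

For a function on the $m\times m$ grid, let $\|f\|^2=m^{-2}\sum_sf(s)^2$. Let $\partial_if(s)=m(f(s)-f(s-e_i))$, taken to be zero when $s_i=0$.

For an edge $e=(s-e_i,s)$, let $F_e^+$ and $F_e^-$ be the upward and downward stationary flows, divided by $\tau w$. Let $\rho_e^{\rm lo}$ and $\rho_e^{\rm hi}$ be the averages of $\rho$ on the two layers that adjoin the common face of these cells. Each layer is a fraction $1/(mN_i)$ of $X$. With $K_1=1$ and $K_2=K$, we get

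$$F_e^+=\sigma_iK_i\,\rho_e^{\rm lo},\qquad F_e^-=\sigma_iK_i\,\rho_e^{\rm hi}\,(1+O(1/n)).\tag{13}$$

Only the downward flows depend on the action. By Lemma 7, $\nu(s)\asymp m^{-2}$, and so for every $f$

$$w\,(L_{+1}f-L_{-1}f)=-\theta_1k_1\,\partial_1f+k_2\,\partial_2f,\qquad k_1(s),\,k_2(s)\asymp1.\tag{14}$$

Put $G_e=(F_e^++F_e^-)/2$, $J_e=(F_e^+-F_e^-)/2$ and $\Delta_ef=f(s)-f(s-e_i)$. Define

$$\mathcal E(f,\phi)=\sum_eG_e\,\Delta_ef\,\Delta_e\phi,\qquad\mathcal A(f,\phi)=-\sum_eJ_e\big(\phi(s)+\phi(s-e_i)\big)\Delta_ef.$$

If $L_\pi$ is the $\pi$-average of the $L_a$, then $-E[\phi L_\pi f]=\mathcal E(f,\phi)+\mathcal A(f,\phi)$. By stationarity $J$ is divergence-free. Hence $\mathcal A(f,f)=-\sum_eJ_e\Delta_e(f^2)=0$, and $\mathcal A$ is antisymmetric. By (13), Lemma 7 and the Poincaré inequality on the grid,

$$\mathcal E(f,f)\asymp\|\partial_1f\|^2+K\|\partial_2f\|^2,\qquad\operatorname{Var}f\le C\,\mathcal E(f,f).$$

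Let $H=\min_aL_aV-L_\pi V$. Testing the Bellman equation against $\phi-E\phi$ gives

$$\lambda\operatorname{Cov}(V,\phi)+\mathcal E(V,\phi)+\mathcal A(V,\phi)=\operatorname{Cov}(c+H,\phi).\tag{15}$$

By (14), $\|H\|\le CK^{-1/4}\mathcal E(V,V)^{1/2}$. So the choice $\phi=V$ gives

$$\mathcal E(V,V)\le C\mathcal E(V,V)^{1/2}+CK^{-1/4}\mathcal E(V,V).$$

Let $V^\perp$ be $V$ minus its unweighted average over $s_2$. For large $K$ we obtain

$$\mathcal E(V,V)\le C,\qquad\|H\|\le CK^{-1/4},\qquad\|V^\perp\|\le\|\partial_2V\|\le CK^{-1/2}.\tag{16}$$

#### 5.3.3 Comparison with a one-lane voltage

Index the edge from $(r-1,l)$ to $(r,l)$ by $(r,l)$. Let $\bar\rho_l(x_1)$ be the average of $\rho(x_1,\cdot)$ over level $l$ of the main road. By (11) and Jensen's inequality,

$$\sum_{l,x_1}\big(\bar\rho_l(x_1)-\bar\rho_l(x_1-1)\big)^2\le C/w.$$

Consecutive faces are $w$ sites apart, and $m\le n$. So (13) and Cauchy–Schwarz give

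$$\sum_{r,l}J_{r,l}^2\le C,\qquad\sum_{r,l}(G_{r+1,l}-G_{r,l})^2\le C.\tag{17}$$

Put $T_r=\operatorname{Cov}(\mathbf 1\{q_1\ge r\},c)$ and $G_r=\sum_lG_{r,l}\asymp m$. Define a function $U$ of $s_1$ alone by

$$U(r)-U(r-1)=T_r/G_r.$$

Then $\mathcal E(U,U)\le C$. Also $\mathcal E(U,\phi)=\operatorname{Cov}(c,\phi)$ whenever $\phi$ depends only on $s_1$.

For general $\phi$, put $h_{r,l}=G_{r,l}/G_r$, with $h_{0,l}=h_{1,l}$ and $h_{m,l}=h_{m-1,l}$. Since $T_0=T_m=0$, summation by parts gives

$$\mathcal E(U,\phi)=\sum_{r,l}\phi(r,l)\,\big(T_rh_{r,l}-T_{r+1}h_{r+1,l}\big).$$

Here $|T_r|\le2$, $|T_r-T_{r+1}|\le C/m$ and $h_{r,l}\le C/m$. By (17), $\sum_r(G_{r+1}-G_r)^2\le Cm$, and hence $\sum_{r,l}(h_{r+1,l}-h_{r,l})^2\le C/m^2$. Therefore $|\mathcal E(U,\phi)|\le C\|\phi\|$.

Let $Z=V-U$. It is the sum of $V^\perp$ and a function of $s_1$, so

$$|\mathcal E(U,Z)-\operatorname{Cov}(c,Z)|\le C\|V^\perp\|.$$

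The net flow across each cut vanishes, that is, $\sum_lJ_{r,l}=0$. Using antisymmetry, (17) and $|\Delta_eU|\le C/m$, we get

$$|\mathcal A(V,Z)|=|\mathcal A(U,V)|=|\mathcal A(U,V^\perp)|\le C\|V^\perp\|.$$

Now take $\phi=Z$ in (15) and subtract $\mathcal E(U,Z)$. Both $V$ and $Z$ have bounded variance, so (16) gives

$$\|\partial_1Z\|^2\le C\mathcal E(Z,Z)\le C\big(\|V^\perp\|+\|H\|+\lambda\big)\le CK^{-1/4}.\tag{18}$$

#### 5.3.4 The greedy plan

If $q_1$ were uniform and independent of $q_2$, then $T_r$ would equal $\frac12y(1-y)$ with $y=r/m$. By (12), the actual value differs from this by at most $6\eta$.

Call a cell *central* if $\delta\le s_1/m\le1-\delta$. On central cells $T_{s_1}\ge\delta/4-6\eta=\delta/8$, so $\partial_1U\ge1/C$.

Call a central cell *exceptional* if $-1$ is greedy there. At such a cell (14) gives $\partial_1V\le CK^{1/4}|\partial_2V|$, and hence

$$|\partial_1Z|+K^{1/4}|\partial_2V|\ge1/C.$$

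By (16) and (18), the exceptional cells are at most a fraction $CK^{-1/4}$ of all cells. Fix $K$ so large that this fraction is below $1/9$ and, by Lemma 7, the exceptional cells have stationary probability at most $\delta$ under every plan. For $m=3$ there are then no exceptional cells, which proves the last claim in (b).

Now run an $\epsilon$-greedy plan for $Q^\pi$, and let $E$ and $\nu_2$ refer to this plan. Its mean action is $(1-\epsilon)g(s)$, where

$$g\ge2\cdot\mathbf 1\{\text{central}\}-1-2\cdot\mathbf 1\{\text{exceptional}\}.$$

At least a fraction $1-1/m-2\delta\ge\frac23-2\delta$ of the values of $s_1$ are central. Put $Y=1-x_2/N_2$. Applying (12) to the new plan gives

$$E[gY]\ge\big(\tfrac13-4\delta\big)EY-\eta-2\delta\ge\tfrac13EY-7\delta.$$

For an upper bound, multiply (10) by $N_2-k$ and sum over $k\ge1$:

$$\theta_2\,E\big[aY\,\mathbf 1\{x_2\ge1\}\big]=1-N_2\nu_2(0).$$

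The missing term at $x_2=0$ is at most $\theta_2\nu_2(0)\le N_2\nu_2(0)$. Hence $(1-\epsilon)E[gY]=E[aY]\le\delta$, and so $E[gY]\le2\delta$. The two bounds give $EY\le27\delta$, which proves (b).

Finally, let $\beta=0$. The greedy actions then minimize $L_ac$. When $s_2\ge1$ we have $\partial_2c=1\ge\partial_1c$. So by (14), increasing $K$ if necessary, the only greedy action there is $-1$. By (10), the law of $x_2$ above the first threshold is then geometric with ratio $(1+\theta_2/N_2)^{-1}$. Thus $E[x_2]\le N_2/m+N_2/\theta_2$, which proves (c). ∎
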